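# Active Defense of a Surface Fleet With One Equally Fast Defender per Attacker: The Safe Range Against $n$ Attackers Is $n^{1+o(1)}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In the target–attacker–defender (TAD) game with a surface target, a defender that starts almost on the vertical through the attacker confines it to a bounded part of the surface. This article asks how much of the surface can be protected at once when the defender starts anywhere, even behind the attacker, and when there are $n$ attackers. All players have simple motion. Each attacker has its own defender, which is equally fast, starts within a distance $d$ of it and has an interception radius $r>0$. The targets are points that move independently on a plane, with a speed ratio $\gamma\in(0,1)$ and a capture radius $R>0$. Firstly, a defender law that ignores the targets is introduced. Against one attacker, it lets all targets outside a disk survive simultaneously, so the winning region of the attacker is always bounded. Then, the worst-case radius of this disk is determined up to a factor that depends only on $\gamma$: it is $(R+r)(d/r)^p$, where $p=\cot^2(\frac12\arcsin\gamma)$. Finally, for fixed $\gamma$, $R$, $r$ and $d$, the worst-case range beyond which every target survives a coordinated raid of $n$ attackers is shown to be $n^{1+o(1)}$.

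***Index Terms*—** Active defense, differential games, evasion from many pursuers, target–attacker–defender game, winning region.

## I. Introduction

A ship seldom sails alone, and an air raid seldom consists of one missile. An interceptor may have to protect many ships without knowing which of them is under attack, and each ship may have to evade many missiles at once. The TAD game models the basic engagement, in which an attacker ($A$) pursues a slower target ($T$) and is itself pursued by a defender ($D$).

For simple motion [2] and point capture, Garcia et al. [3], [4] solved the planar TAD game with $A$ and $D$ equally fast. There, the target positions from which $A$ wins fill the unbounded side of a branch of a hyperbola. Capture radii were added in [5]–[7]. Zhao et al. [1] bound $T$ to a plane and let $A$ and $D$ fly above it. They showed that the winning region of $A$ is bounded if the horizontal distance $d_{AD}$ between $A$ and $D$ is smaller than the interception radius $r$ [1, Prop. 4]. They also showed that a defender directly below $A$, at a sufficient height, shields the whole surface [1, Prop. 5]. Both results confine the points that $A$ can reach, and both need a nearly vertical alignment.

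Games with many attackers are usually reduced to assignments that guard a stationary goal [8], [9]. Evasion from many pursuers by nested detours goes back to Chernous'ko [10] and was extended to countably many pursuers in [11]. In these two works, the evader is the faster player. Neither approach applies to a slow ship that faces many faster attackers.

This article asks whether a shield exists without any alignment. If $d_{AD}>r$, the attacker can reach an unbounded part of the surface, whatever $D$ does. It turns out, however, that $D$ can make every change of course cost $A$ a fixed fraction of its lead, and that the targets can force such changes. The main contributions are as follows. They assume one equally fast defender per attacker, $r>0$, and targets that do not obstruct one another.

1. Unlike [1], no alignment is required. Against one attacker, a single defender law that never observes the targets protects every target outside an explicit disk, even if a target starts at each such point (Theorem 1).
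2. The worst-case radius of this disk is of the order $(R+r)(d/r)^p$, where $d$ is the initial $A$–$D$ distance and $p=\cot^2(\frac12\arcsin\gamma)$ (Theorem 2 and Corollary 1). Up to a factor that depends only on $\gamma$, protecting a whole fleet needs no greater range than protecting one ship with the full cooperation of $D$.
3. For fixed $\gamma$, $R$, $r$ and $d$, the worst-case safe range against $n$ coordinated attackers is $n^{1+o(1)}$ (Theorem 3). On the scale of powers of $n$, guided attackers are thus no more dangerous than a line of unguided ones. This is the main result. No finite bound for this range appears to have been known.

Section II states the problem and introduces the defender law. Sections III and IV treat one attacker and a raid, respectively, and Section V lists open questions.

## II. Problem Formulation

### A. Game Model

As in [1], the surface is $\mathcal S=\{z=0\}$ and the airspace is $\mathcal H=\{z\ge0\}$. The attackers $A_1,\dots,A_n$ and the defenders $D_1,\dots,D_n$ move in $\mathcal H$, and any number of targets move on $\mathcal S$. The paths are Lipschitz, with

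$$\|\dot{\mathbf x}_{A_i}\|\le1,\qquad \|\dot{\mathbf x}_{D_i}\|\le1,\qquad \|\dot{\mathbf x}_T\|\le\gamma,\qquad 0<\gamma<1. \tag{1}$$

This is the model of [1] with the speeds bounded rather than fixed. Targets are points and may coincide. The *foot* of a player is its projection on $\mathcal S$.

$A_i$ is intercepted when it first comes within $r>0$ of $D_i$, and its later path is irrelevant. It captures a target if it comes within $R>0$ of that target before interception. No result depends on how ties are decided. A target is *protected* if it is never captured. As in [1, Prop. 5], interception itself is not required, since an attacker may flee forever.

The defenders and the targets form one team, and the attackers form the other. A strategy is a nonanticipative map with some positive delay: for some $\eta>0$, the paths of a team up to time $t+\eta$ depend only on the paths of the other team up to time $t$. Any two strategies then determine a unique play.

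**Definition 1:** For $d>r$, the *safe range* $L_n(d)$ is the infimum of all $L$ with the following property. Whenever $r<\|\mathbf x_{A_i}-\mathbf x_{D_i}\|\le d$ initially for all $i$, the defending team can simultaneously protect targets that start at all points of $\mathcal S$ at distance at least $L$ from the foot of every defender.

**Problem 1 (Safe Range):** Decide whether $L_n(d)$ is finite, and determine its growth in $d$ and in $n$.

**Remark 1:** It suffices to construct nonanticipative strategies without delay. Such a strategy can be fed the delayed paths $\mathbf x(\max\{t-\eta,0\})$, which satisfy (1) and stay within $\eta$ of the true paths. If it protects the targets for the radii $(r-\eta,R+\eta)$, the delayed strategy protects them for $(r,R)$. The same holds for an attacker strategy that captures for $(r+\eta,R-\eta)$. The conditions below are strict inequalities or bounds on an infimum, and they are continuous in the radii, so a small $\eta$ is always available.

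### B. Cone Law

Consider one pair $A$, $D$, and fix $\alpha\in(0,\pi/4)$. The defender computes a guide point $\mathbf y(t)\in\mathbb R^3$ with $\mathbf y(0)=\mathbf x_D(0)$. Define the lead $\delta$ and the axis $\mathbf e$ by

$$\delta=\|\mathbf x_A-\mathbf y\|,\qquad \mathbf e=(\mathbf x_A-\mathbf y)/\delta,$$

and write $\dot{\mathbf x}_A=a\,\mathbf e+\mathbf a_\perp$ with $\mathbf a_\perp\perp\mathbf e$. The *cone law* with angle $\alpha$ is

$$\dot{\mathbf y}=\max\{a,\cos\alpha\}\,\mathbf e+\min\Bigl\{1,\frac{\sin\alpha}{\|\mathbf a_\perp\|}\Bigr\}\mathbf a_\perp,\qquad \mathbf x_D=(y_1,y_2,|y_3|), \tag{2}$$

where the second term is zero if $\mathbf a_\perp=\mathbf 0$. The right-hand side is measurable in $t$ and Lipschitz in $\mathbf y$ for $\delta\ge r/2$. Hence (2) has a unique solution up to the first time $t^*\le\infty$ at which $\delta=r$. Afterward, $\mathbf y$ rests. The law involves no target.

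**Lemma 1:** Under (2), the path of $D$ is admissible, and $A$ is intercepted no later than $t^*$. On $[0,t^*]$, the following statements hold.

(i) $\|\dot{\mathbf y}\|\le1$ and $\dot{\mathbf y}\cdot\mathbf e\ge\cos\alpha$.

(ii) $\delta$ is nonincreasing, and $\|\dot{\mathbf e}\|\le-\cot\alpha\;\dot\delta/\delta$.

(iii) For $s\le t$,

$$\|\mathbf x_A(t)-\mathbf x_A(s)-(t-s)\mathbf e(s)\|\le\Bigl(\alpha+\cot\alpha\,\ln\frac{\delta(s)}{\delta(t)}\Bigr)(t-s)+2\delta(0). \tag{3}$$

*Proof:* If $a\ge\cos\alpha$, then $\|\mathbf a_\perp\|\le\sin\alpha$. Thus $\dot{\mathbf y}=\dot{\mathbf x}_A$, and $\dot\delta$ and $\dot{\mathbf e}$ vanish. If $a<\cos\alpha$, then (i) is immediate from (2), and

$$\dot\delta=a-\cos\alpha<0,\qquad \delta\|\dot{\mathbf e}\|=\max\{\|\mathbf a_\perp\|-\sin\alpha,\,0\}.$$

The Cauchy–Schwarz inequality $a\cos\alpha+\|\mathbf a_\perp\|\sin\alpha\le1$ can be written as

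$$(\|\mathbf a_\perp\|-\sin\alpha)\sin\alpha\le(\cos\alpha-a)\cos\alpha,$$

which gives (ii).

By (i), $\|\dot{\mathbf y}-\mathbf e\|^2\le2-2\cos\alpha\le\alpha^2$. By (ii), $\mathbf e$ stays within $\cot\alpha\,\ln(\delta(s)/\delta(t))$ of $\mathbf e(s)$ on $[s,t]$. Integrating $\dot{\mathbf y}$ and using $\|\mathbf x_A-\mathbf y\|\le\delta(0)$ at both ends gives (3).

Finally, the map $\mathbf y\mapsto(y_1,y_2,|y_3|)$ is 1-Lipschitz and fixes $\mathcal H$ pointwise. So $D$ obeys (1), and $\|\mathbf x_A-\mathbf x_D\|\le\delta$. ∎

**Remark 2:** The cone law is pure pursuit with a dead band. The link between escape and the curvature of a pursuit curve was studied in [12]. Under pure pursuit, a very slow turn costs $A$ almost nothing. Under (2), each radian by which the axis turns costs at least $\tan\alpha$ in $\ln\delta$, however slowly the turn is made.

## III. Defense Against One Attacker

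In this section, $n=1$ and

$$\alpha=\tfrac12\arcsin\gamma,\qquad \bar\gamma=\sqrt{1-\gamma^2},\qquad p=\cot^2\alpha=\frac{1+\bar\gamma}{1-\bar\gamma}>1. \tag{4}$$

### A. Protection of the Fleet

**Theorem 1 (Shield):** Let $d=\|\mathbf x_A(0)-\mathbf x_D(0)\|>r$, and let

$$L>\frac{R+r}{\sin\alpha}\Bigl(\frac dr\Bigr)^{p}. \tag{5}$$

Then the cone law with angle $\alpha$, applied with a small delay, lets the team protect all targets that start at distance at least $L$ from the foot of $D$. Each target changes course finitely often and ignores the other targets.

*Proof:* Choose $\beta\in(0,\alpha)$ so close to $\alpha$ that

$$L\sin\beta>(R+r)(d/r)^{p'},\qquad p'=\cot\alpha\cot\beta>1. \tag{6}$$

Fix a target, let $\mathbf w=\mathbf x_T-\mathbf y$, and define

$$\mathcal N(\mathbf e)=\{\mathbf c\in\mathcal S\mid\|\mathbf c\|\le1,\ \mathbf c\cdot\mathbf e\le\sin\beta\}.$$

This set is a disk, possibly cut by a chord, so its extreme points are unit vectors.

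The target sails in legs. At the start of leg $j\ge0$, it picks a unit vector $\mathbf c$ that maximizes $\mathbf c\cdot\mathbf w$ over $\mathcal N(\mathbf e)$. Let $h_j$ be the maximum and $\delta_j$ the lead at that time. The target keeps the velocity $\gamma\mathbf c$ until $\mathbf c\cdot\mathbf e=\sin\alpha$, and then starts the next leg. Since $\mathcal N(\mathbf e)$ contains the disk of radius $\sin\beta$, we have $h_0\ge L\sin\beta$.

During a leg, the angle between $\mathbf c$ and $\mathbf e$ is at least $\pi/2-\alpha$. By Lemma 1(i), the angle between $\dot{\mathbf y}$ and $\mathbf e$ is at most $\alpha$. Hence $\mathbf c\cdot\dot{\mathbf y}\le\sin2\alpha=\gamma$, and $\mathbf c\cdot\mathbf w$ does not decrease.

At the end of the leg, $(\sin\beta/\sin\alpha)\,\mathbf c$ belongs to $\mathcal N(\mathbf e)$, and $\mathbf e$ has traveled an arc of length at least $\alpha-\beta$. With Lemma 1(ii), these two facts give

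$$\frac{h_{j+1}}{h_j}\ge\frac{\sin\beta}{\sin\alpha}\ge e^{-(\alpha-\beta)\cot\beta},\qquad \frac{\delta_{j+1}}{\delta_j}\le e^{-(\alpha-\beta)\tan\alpha}.$$

The second inequality bounds the number of legs, because $\delta\ge r$. Together, the two give $h_j\ge h_0(\delta_j/d)^{p'}$. So at every time $t\le t^*$ of leg $j$, by (6),

$$\|\mathbf w\|\ge h_j\ge L\sin\beta\,(\delta/d)^{p'}>(R+r)(\delta/r)^{p'}\ge R+\delta.$$

Therefore $\|\mathbf x_T-\mathbf x_A\|\ge\|\mathbf w\|-\delta>R$. The path of $D$ is the same for all targets, which completes the proof. ∎

**Remark 3:** If $A$ and $D$ are confined to $\mathcal S$, the guide point stays in $\mathcal S$. The winning region of $A$ is therefore bounded in the planar game as well, whenever $r>0$. This corrects the statement in [1, Sec. IV-B], based on [6], [7], that the planar region is unbounded.

The turns of the target are essential. Let $D$, $A$ and $T$ lie in this order on a line in $\mathcal S$, with $d\bar\gamma>r$. If $T$ commits to a constant velocity, the collision course $\mathbf a$ of $A$ satisfies $(\mathbf x_A-\mathbf x_D)\cdot\mathbf a\ge d\bar\gamma>r$ initially. This quantity never decreases, so $A$ is never intercepted. Thus the straight-line max–min $V^-$ of [1] vanishes along the entire ray, although the team wins on all but a bounded part of it.

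### B. Reach of the Attacker

The exponent $p$ cannot be lowered, even for a single target that $D$ serves exclusively. The attacker below stays on the segment between the other two players, as in the radial strategy of the lion-and-man problem [13].

**Theorem 2 (Reach):** Let $z_A<R$ and $d_{AD}>r$ initially, and put $R_0=\sqrt{R^2-z_A^2}$. Let $T$ start on the ray from the foot of $D$ through the foot of $A$, at a distance $\rho_0$ from the foot of $D$ such that

$$d_{AD}<\rho_0<\frac{R_0+r}{2}\Bigl(\frac{d_{AD}}{2r}\Bigr)^{p}. \tag{7}$$

Then $A$ can capture $T$ before interception, whatever $D$ and $T$ do.

*Proof:* $A$ keeps its height, so all players may be replaced by their feet. It suffices for $A$ to come within $R_0$ of $T$ while staying farther than $r$ from $D$. Assume that it does not start within $R_0$ of $T$. In this proof, let

$$\rho=\|\mathbf x_T-\mathbf x_D\|,\qquad \mathbf e=(\mathbf x_T-\mathbf x_D)/\rho,\qquad \mathbf b=\dot{\mathbf x}_D,\qquad \mathbf u=\dot{\mathbf x}_T.$$

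$A$ maintains $\mathbf x_A=(1-\lambda)\mathbf x_D+\lambda\mathbf x_T$, with $\lambda(0)=d_{AD}/\rho_0$. Its velocity is $\mathbf m+\rho\dot\lambda\,\mathbf e$, where

$$\mathbf m=(1-\lambda)\mathbf b+\lambda\mathbf u,\qquad \|\mathbf m\|\le1-\lambda(1-\gamma).$$

It takes for $\rho\dot\lambda$ the largest $\sigma$ with $\|\mathbf m+\sigma\mathbf e\|\le1$. This $\sigma$ is locally Lipschitz in $\lambda\in(0,1)$, so the motion is well defined until the capture, at which $(1-\lambda)\rho=R_0$. Since $\dot\lambda/\lambda\ge(1-\gamma)/(\rho_0+2t)$ and $\lambda<1$, the capture occurs in finite time. It remains to show that $\lambda\rho>r$ until then.

Let $\xi=\bar\gamma\sqrt{1-\lambda}$ and $\mathbf B=\mathbf I-\frac{2\xi}{1+\xi}\mathbf e\mathbf e^\top$. We claim that

$$\|\mathbf b-\lambda\mathbf B(\mathbf b-\mathbf u)\|\le1. \tag{8}$$

The eigenvalues of $\mathbf B$ are $1$ and $(1-\xi)/(1+\xi)$, so

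$$2\mathbf B=(1+\xi)\mathbf B^2+(1-\xi)\mathbf I.$$

Let $\mathbf c$ be a unit vector and $s=\|\mathbf B\mathbf c\|\le1$. The inner product of $\mathbf c$ with the vector in (8) is at most $\|\mathbf c-\lambda\mathbf B\mathbf c\|+\lambda\gamma s$. By squaring and using the identity above, this is at most $1$ if and only if

$$(1+\xi-\lambda\bar\gamma^2)s^2-2\gamma s+1-\xi\ge0.$$

This inequality holds for all $s$, because its leading coefficient is positive and

$$(1+\xi-\lambda\bar\gamma^2)(1-\xi)\ge1-\xi^2-\lambda\bar\gamma^2=\gamma^2.$$

This proves (8).

Since $\dot\rho=(\mathbf u-\mathbf b)\cdot\mathbf e$, the vector in (8) equals $\mathbf m-\frac{2\xi}{1+\xi}\lambda\dot\rho\,\mathbf e$. The maximality of $\sigma$ therefore gives

$$\frac{\dot\rho}{\rho}+\Bigl(\frac12+\frac1{2\bar\gamma\sqrt{1-\lambda}}\Bigr)\frac{\dot\lambda}{\lambda}\ge0.$$

The left-hand side is the logarithmic derivative of $\rho\lambda^{\nu}(1+\sqrt{1-\lambda})^{-1/\bar\gamma}$, where $\nu=\frac12+\frac1{2\bar\gamma}$. Hence

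$$\rho\lambda^\nu\ge2^{-1/\bar\gamma}\rho_0\lambda(0)^\nu.$$

Raise this to the power $p-1$, and note that $\nu(p-1)=p$ and $(p-1)/\bar\gamma=p+1$. By (7),

$$\frac{(\lambda\rho)^p}{\rho}\ge2^{-p-1}\frac{d_{AD}^{\,p}}{\rho_0}>\frac{r^p}{R_0+r}. \tag{9}$$

If $\lambda\rho=r$ held at some time up to the capture, then $\rho\ge R_0+r$ at that time, which contradicts (9). ∎

**Corollary 1:** For every $d>r$,

$$\frac{R+r}{2^{p+1}}\Bigl(\frac dr\Bigr)^p\le L_1(d)\le\frac{R+r}{\sin\alpha}\Bigl(\frac dr\Bigr)^p.$$

*Proof:* The upper bound is Theorem 1. For the lower bound, place $A$ and $D$ on $\mathcal S$ at distance $d$. If the bound exceeds $d$, apply Theorem 2. Otherwise, use a target at the position of $A$. ∎

**Example 1:** Take the data of [1, Example 3]: $\mathbf x_A=(8.4,5.6,2)$, $\mathbf x_D=(8.6,1.6,5)$, $\gamma=0.6$, $r=1$ and $R=3$. Here $d_{AD}>r$, so [1, Prop. 4] does not apply. We have $p=9$ and $\sin\alpha=1/\sqrt{10}$. On the ray of Theorem 2, $A$ wins against a target as far as $837$ from the foot of $D$. All targets beyond $2.5\times10^7$ can be protected together.

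## IV. Defense Against a Raid

The strategy of Theorem 1 does not extend to a raid. It would need a course $\mathbf c$ with $\mathbf c\cdot\mathbf e_i\le\sin\alpha$ for all $i$, and four attackers from the four compass directions rule this out. The target must let attackers pass close by and dodge them on many scales, with one speed budget for all scales.

The construction below uses a hierarchy of scales with a bound on the threat in each, as in the angel problem [14], [15]. It discounts an attacker whenever it turns, as the weighted majority algorithm discounts an expert that errs [16]. The speed budget is met by making the duration of each dodge proportional to the threat.

### A. Threat Weights

Define the constants

$$C_1=\frac{28}{1-\gamma},\qquad H=\frac{5000}{\gamma^2},\qquad C_2=4HC_1,$$

and fix an integer $M>C_2$. Every defender uses the cone law with the angle $\alpha=1/(4M)$. Let $\delta_i\le d$, $\mathbf e_i$ and $t_i^*$ be the quantities of Section II-B for pair $i$. The *weight* of $A_i$ is

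$$W_i(t)=\begin{cases}(\delta_i(t)/r)^q,&t\le t_i^*,\\0,&t>t_i^*,\end{cases}\qquad q=\frac{\ln M}{\alpha\tan\alpha}. \tag{10}$$

It is nonincreasing, and it is at least $1$ up to and including the time of interception. The scales and the quotas are

$$\ell_k=(R+4d)M^k,\qquad Q_k=\tfrac12(M/C_2)^k,\qquad k\ge0. \tag{11}$$

Let $K\ge1$ be the least integer with $Q_K\ge n(d/r)^q$.

An attacker that keeps its weight flies almost straight. Indeed, if $s\le t$ and $W_i(t)\ge W_i(s)/M>0$, then (3) and (10) give

$$\|\mathbf x_{A_i}(t)-\mathbf x_{A_i}(s)-(t-s)\mathbf e_i(s)\|\le\frac{t-s}{2M}+\frac{\ell_0}2. \tag{12}$$

From now on, fix one target and let $\rho_i(t)=\|\mathbf x_{A_i}(t)-\mathbf x_T(t)\|$. The next lemma shows that an attacker cannot linger near the target without losing weight.

**Lemma 2:** Let $t_1<t_2<\cdots$ be multiples of $\ell_j$ at which $\rho_i\le3\ell_j$. Then $\sum_hW_i(t_h)\le C_1W_i(t_1)$.

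*Proof:* Suppose that $\Delta=t_{h'}-t_h>0$ and $W_i(t_{h'})\ge W_i(t_h)/M>0$. Between these times, $A_i$ is displaced by at most $6\ell_j+\gamma\Delta$. By (12), it is displaced by at least $(1-\frac1{2M})\Delta-\ell_0/2$. As $M\ge1/(1-\gamma)$, it follows that $\Delta\le13\ell_j/(1-\gamma)$.

Hence $W_i(t_{h+b})\le W_i(t_h)/M$ for $b=\lfloor13/(1-\gamma)\rfloor+1\le14/(1-\gamma)$. Summing the geometric series gives the bound $2b\,W_i(t_1)$. ∎

### B. Nested Sprints

For $0\le k\le K$, a *slot* of level $k$ is a time interval $I=[t_I,t_I+\ell_k]$, where $t_I\ge0$ is a multiple of $\ell_k$. A slot of level $k\ge1$ splits into $M$ *children* of level $k-1$. When such a slot $I$ is under discussion, write

$$\ell=\ell_{k-1},\qquad Q=Q_{k-1},\qquad \phi(x)=\min\{1,\ell/x\}.$$

An attacker is *listed* in $I$ if $W_i(t_I)>0$ and $\rho_i(t_I)\le3\ell_k$. The *load* and the *exposure* of $I$ are

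$$\Lambda(I)=\sum_{i\text{ listed}}W_i(t_I),\qquad P(I)=\sum_{i:\ \rho_i(t_I)\le\ell_k}W_i(t_I)\,\phi(\rho_i(t_I)).$$

**Definition 2:** A slot $I$ of level $k\ge1$ is *regular* if

$$\Lambda(I)\le Q_k,\qquad P(I)\le\frac{37}{\gamma H}\,Q. \tag{13}$$

Let $\mathcal U$ be the disk of horizontal velocities of norm at most $\gamma$. Each slot inherits a velocity $\mathbf v\in\mathcal U$ from its parent. A slot of level $k\ge1$ then plans a *sprint* with some velocity $\mathbf u\in\mathcal U$ during its first

$$m_I=\min\{\lfloor H\Lambda(I)/Q\rfloor,\,M\} \tag{14}$$

children, after which it returns to $\mathbf v$. With $m=m_I$ and $0\le\tau\le\ell_k$, its *plan* and its forecast of a listed attacker are

$$\boldsymbol\pi_{\mathbf u}(\tau)=\mathbf x_T(t_I)+\min\{\tau,m\ell\}\,\mathbf u+\max\{\tau-m\ell,0\}\,\mathbf v,$$

$$\mathbf g_i(\tau)=\mathbf x_{A_i}(t_I)+\tau\,\mathbf e_i(t_I).$$

A plan is rated by two sums over the listed attackers:

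$$X(\mathbf u)=\sum_iW_i(t_I)\,\mathbf 1\Bigl[\min_\tau\|\mathbf g_i(\tau)-\boldsymbol\pi_{\mathbf u}(\tau)\|\le5\ell\Bigr],$$

$$Y(\mathbf u)=\sum_iW_i(t_I)\,\phi\bigl(\|\mathbf g_i(\ell_k)-\boldsymbol\pi_{\mathbf u}(\ell_k)\|\bigr).$$

Here $X$ is the weight forecast to pass near the plan, and $Y$ forecasts the exposure of the next slot.

**Lemma 3:** If $I$ is regular, then for every $\mathbf v\in\mathcal U$ there is a $\mathbf u\in\mathcal U$ with

$$X(\mathbf u)\le0.9\,Q,\qquad Y(\mathbf u)\le\frac{12}{\gamma H}\,Q. \tag{15}$$

*Proof:* By (13), $H\Lambda(I)/Q\le HM/C_2\le M/100$. So (14) gives $m\le M/100$ and $\Lambda(I)/(m+1)\le Q/H$. We show that, for $\mathbf u$ uniformly distributed in $\mathcal U$,

$$\mathbb E X\le\frac{40}\gamma P(I)+\frac{20}{\gamma}\,\frac{\Lambda(I)}{m+1},\qquad \mathbb EY\le\frac4\gamma\,\frac{\Lambda(I)}{m+1}. \tag{16}$$

For $m=0$, this follows from $X,Y\le\Lambda(I)$. Let $m\ge1$. Fix a listed attacker, and put $\mathbf z=\mathbf x_{A_i}(t_I)-\mathbf x_T(t_I)$, $\rho=\|\mathbf z\|$ and $\mathbf e=\mathbf e_i(t_I)$. Note that $\mathbf u$ lies in a given strip of width $\omega$ with probability at most $\omega/\gamma$.

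*During the sprint*, $\mathbf g_i-\boldsymbol\pi_{\mathbf u}=\mathbf z+\tau(\mathbf e-\mathbf u)$. Its norm can be at most $5\ell$ only if $\rho\le5\ell+2\tau$, which implies $\rho\le\ell_k$. If $\rho\ge10\ell$, it also implies $\tau\ge\rho/4$. The component along a horizontal unit vector $\mathbf c\perp\mathbf z$ then gives $|\mathbf c\cdot(\mathbf e-\mathbf u)|\le20\ell/\rho$, which defines a strip of width $40\ell/\rho$. So the probability of a near pass is at most $(40/\gamma)\phi(\rho)$, and it is zero if $\rho>\ell_k$. For $\rho<10\ell$, this bound exceeds $1$ and holds trivially.

*After the sprint*, $\mathbf g_i-\boldsymbol\pi_{\mathbf u}=\mathbf z+m\ell(\mathbf v-\mathbf u)+\tau(\mathbf e-\mathbf v)$. Take the component along a horizontal unit vector $\mathbf c\perp\mathbf e-\mathbf v$, which does not depend on $\tau$. A near pass then confines $\mathbf u$ to a strip of width $10/m\le20/(m+1)$. This proves the first bound in (16).

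*At the end of the slot*, $\boldsymbol\pi_{\mathbf u}(\ell_k)$ is uniformly distributed in a disk of radius $\gamma m\ell$. Its mean reciprocal distance to a point of space is largest when that point is the center, where it equals $2/(\gamma m\ell)$. So the mean of $\phi$ is at most $2/(\gamma m)\le4/(\gamma(m+1))$. This proves the second bound.

By (13) and (16), $\mathbb EX\le1500\,Q/(\gamma^2H)=0.3\,Q$ and $\mathbb EY\le4Q/(\gamma H)$. By Markov's inequality, each condition in (15) fails with probability at most $1/3$. ∎

**Algorithm 1 (Strategy of a target):** At each multiple of $\ell_0$, process the slots that start at this time, from the highest level downward.

1. A slot of level $K$ inherits $\mathbf v=\mathbf 0$. Any other slot inherits the velocity that the plan of its parent has on it.
2. A slot of level $k\ge1$ chooses $\mathbf u$ satisfying (15) if it is regular, and $\mathbf u=\mathbf 0$ otherwise.
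3. During a slot of level $0$, the target sails with the inherited velocity.

This strategy is deterministic and nonanticipative, and it respects (1). A sprint at a lower level overrides the plans above it. The key point is that these interruptions cannot spoil a regular plan.

**Lemma 4:** Let $I$ be a regular slot of level $k\ge1$ in a play of Algorithm 1. Let $s_i$ be the first time in $I$ at which $\rho_i\le3\ell$, if there is one. Then

$$\sum_{i:\ s_i\text{ exists}}W_i(s_i)\le Q, \tag{17}$$

and the next slot $I^+$ of level $k$ satisfies the exposure bound in (13).

*Proof:* Let $\mathbf u$ be the velocity chosen by $I$. For $t\in I$, define

$$E(t)=\|\mathbf x_T(t)-\boldsymbol\pi_{\mathbf u}(t-t_I)\|,\qquad N(t)=\sum_{i:\ s_i\le t}W_i(s_i).$$

*Step 1: If $E\le\ell$ on $[t_I,s]$, then $N(s)\le Q$.* Let $t\in[t_I,s]$, and consider an attacker with $W_i(t)>0$ and $\rho_i(t)\le\ell_k$. It is listed, because $|\dot\rho_i|\le2$. If $W_i(t)\ge W_i(t_I)/M$, then (12) places it within $\ell$ of its forecast. Hence

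$$W_i(t)<\frac{W_i(t_I)}M\quad\text{or}\quad\|\mathbf g_i(t-t_I)-\boldsymbol\pi_{\mathbf u}(t-t_I)\|\le\rho_i(t)+2\ell. \tag{18}$$

Apply (18) at $t=s_i$. Since $\Lambda(I)/M\le Q/C_2$, (15) gives

$$N(s)\le X(\mathbf u)+\Lambda(I)/M\le0.9\,Q+Q/C_2\le Q.$$

*Step 2: If $s<t_I+\ell_k$ is a multiple of $\ell_0$ in $I$ and $N(s)\le Q$, then $E\le\ell$ on $[t_I,s+\ell_0]$.* On this interval, the velocity of the target differs from that of the plan only during the sprints of slots $J\subset I$ with levels $1\le j<k$ and $t_J\le s$. The difference has norm at most $2$. By (14), the sprint of $J$ lasts at most $H\Lambda(J)\ell_{j-1}/Q_{j-1}$, whether or not $J$ is regular.

An attacker listed in $J$ has $s_i\le t_J$. So Lemma 2 bounds the total load of these slots, at each level $j$, by $C_1N(s)\le C_1Q$. By (11), $\ell_{j-1}/Q_{j-1}=C_2^{\,j-k}\ell/Q$. Therefore

$$E\le2HC_1\ell\sum_{j=1}^{k-1}C_2^{\,j-k}\le\frac{4HC_1}{C_2}\,\ell=\ell.$$

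*Step 3: Conclusion.* As $E(t_I)=0$, alternating Steps 1 and 2 over the multiples of $\ell_0$ gives $E\le\ell$ on all of $I$. Step 1 then gives (17).

Finally, apply (18) at $t=t_I+\ell_k$. Since $\phi(x)\le3\phi(x')$ whenever $x'\le x+2\ell$,

$$P(I^+)\le3Y(\mathbf u)+\frac{\Lambda(I)}M\le\frac{36}{\gamma H}Q+\frac Q{C_2}\le\frac{37}{\gamma H}Q.$$

This completes the proof. ∎

### C. Safe Range

**Theorem 3 (Raid):** For every $\gamma\in(0,1)$ and $\varepsilon>0$, there are constants $C$ and $q_*$, depending only on $\gamma$ and $\varepsilon$, such that for all $n\ge1$, $R>0$ and $d>r>0$,

$$\frac{\sqrt{1-\gamma^2}}{\gamma}\,Rn\;\le\;L_n(d)\;\le\;C\,(R+r)\Bigl(\frac dr\Bigr)^{q_*}n^{1+\varepsilon}. \tag{19}$$

In the strategy for the upper bound, each defender observes only its own attacker, and each target ignores the other targets. For fixed $\gamma$, $R$, $r$ and $d$,

$$L_n(d)=n^{1+O(1/\ln\ln n)}\qquad(n\to\infty). \tag{20}$$

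*Proof:* Let a target start at distance at least $\ell_K+2d$ from the foot of every defender, and let it use Algorithm 1. Then $\rho_i(0)>\ell_K$ for all $i$, so the first slot of each level has zero exposure.

We show by downward induction that all slots of the levels $K,\dots,1$ are regular. At level $K$, every load is at most $n(d/r)^q\le Q_K$. Suppose that all slots of a level $k\ge1$ satisfy the load bound. The first of them is then regular, and Lemma 4 passes the exposure bound from each slot to the next. So all of them are regular. If $k\ge2$, (17) shows that each of their children has load at most $Q_{k-1}$, which continues the induction.

At level $1$, the right-hand side of (17) is $Q_0=1/2$. An attacker has weight at least $1$ until it is intercepted, so it cannot come within $3\ell_0>R$ of the target before then. The paths of the defenders do not depend on the target. Hence all such targets are protected simultaneously.

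By the minimality of $K$, $(M/C_2)^{K-1}<2n(d/r)^q$. With Remark 1, this yields

$$L_n(d)\le2M(R+4d)\bigl[2n(d/r)^q\bigr]^{\kappa},\qquad \kappa=\frac{\ln M}{\ln M-\ln C_2}. \tag{21}$$

Choose $M$ so large that $\kappa\le1+\varepsilon$. Since $R+4d\le4(R+r)d/r$, (21) gives the upper bound in (19), with $q_*=\kappa q+1$.

For the lower bound, place $A_i$ at $(0,(2i-n-1)R,0)$, and place $D_i$ at distance $d$ behind it in the negative $x$-direction. All attackers fly in the positive $x$-direction at unit speed, so none is ever intercepted. Let a target start at $(x_0,0,0)$, where $x_0=nR\sqrt{1-\gamma^2}/\gamma$. Its abscissa equals that of the attackers at some time $t$, and its ordinate $y$ then satisfies

$$y^2\le\gamma^2t^2-(t-x_0)^2\le\frac{\gamma^2x_0^2}{1-\gamma^2}=(nR)^2.$$

The capture balls cover the segment $|y|\le nR$, so the target is captured. Hence $L_n(d)\ge x_0$.

Finally, take $M=\lceil(\ln n)^{1/3}\rceil$ for large $n$. Then $\kappa=1+O(1/\ln\ln n)$ and $q\le16M^2\ln M=o(\ln n/\ln\ln n)$. Thus (21) and the lower bound give (20). ∎

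**Remark 4:** The exponent $q_*$ does not depend on $n$, and the initial bearings, heights and arrival times of the attackers are arbitrary. The constants $C$ and $q_*$ are very large and have not been optimized. Theorem 3 determines the exponent of $n$. The exponent of $d/r$ is determined here only for $n=1$.

## IV-D. Scope of the Lower Bounds

The lower bound in (19) remains valid if every defender may intercept every attacker, since all defenders stay at least $d$ behind the line of attackers. Both lower bounds use a single target, so they apply to a lone ship as well as to a fleet.

## V. Conclusion

This article has shown that one equally fast defender per attacker, with a positive interception radius, protects all moving point targets outside a bounded part of the surface, from any initial position. The defenders need no knowledge of the fleet. They make every turn of an attacker cost a part of its lead, and the targets force it to turn. The safe range is of the order $(R+r)(d/r)^p$ against one attacker, with $p=\cot^2(\frac12\arcsin\gamma)$. Against $n$ attackers, with the other parameters fixed, it is $n^{1+o(1)}$.

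It remains open whether $L_n(d)=O(n)$, and what the best exponent of $d/r$ is for $n\ge2$. Fleets whose ships must keep a minimum spacing are also left open.
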